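\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{\operatorname{St}}
\newcommand{\Skew}{\operatorname{skew}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Cay}{\operatorname{Cay}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\fc}{\mathsf c}
\newcommand{\fs}{\mathsf s}
\newcommand{\fa}{\mathsf a}
\newcommand{\Lm}{\mathsf L}
\newcommand{\Rm}{\mathsf R}
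\newcommand{\hQ}{\widehat{\mathbf Q}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Stiefel retractions of arbitrary order with closed-form inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolating and averaging orthogonal frames calls for retractions that are both accurate and easy to invert. On the Stiefel manifold $\St(n,p)$, the best known retractions with closed-form inverse have order two: the polar-light retraction of Jensen and Zimmermann under the Euclidean metric, and the Cayley retraction under the canonical metric.

For every $k$ and every member of the one-parameter family containing these two metrics, we construct a retraction of order $k$ with an exact closed-form inverse. Each direction takes at most four products with $(n\times p)$-matrices and a fixed number of arithmetic operations and standard functions of matrices of size at most $p$. Neither this number nor the spectral-norm error constants depend on $n$ or $p$. The inverse exists wherever the inverse polar-light retraction does.

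For order four, the formulas are short and equivariant under both $O(n)$ and $O(p)$. For higher orders, we bound the number of operations by $k^{\cO(k)}$ and obtain equivariance under $O(n)$ only.
\end{abstract}

\section{Introduction}

Many algorithms for manifold-valued data do their actual work in a tangent space. They need one map that carries the data into this space and another that returns the result to the manifold. The natural pair consists of the Riemannian logarithm and exponential. On the Stiefel manifold, the exponential is explicit \cite{EAS,HML}, but the logarithm is computed by iteration \cite{MZM,ZH}. It is therefore common to substitute a retraction and its inverse.

Two demands are placed on such a substitute. It should be close to the exponential, which is measured by its \emph{order}, the degree up to which the two Taylor expansions agree. And it should have an exact inverse that is given by a formula. Exactness is what makes an interpolant pass through its data. Truncating the series of the exponential and of the logarithm separately does not provide it.

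The earlier constructions that bear on this problem are the following.
\begin{enumerate}[(1)]
\item The polar factor and QR retractions \cite{AMS} have order at most two. They are inverted by solving matrix equations \cite{KFT}.
\item Gawlik and Leok \cite{GL} give projected polynomials of order up to three under the canonical metric, and note that projected Taylor polynomials reach any order. These maps are used in higher-order optimization \cite{GuL}. We know of no formula for their inverses beyond the polar factor case.
\item The quasi-geodesic retraction of Bendokat and Zimmermann \cite{BZ} has a closed-form inverse and order one.
\item The Cayley retraction \cite{WY} has a closed-form inverse \cite{ZS} and order two under the canonical metric.
\item The polar-light retraction of Jensen and Zimmermann \cite[Lemmas 3.1 and 3.2]{JZ} has a closed-form inverse and order two under the Euclidean metric.
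\item Peng and Gao \cite{PG} correct Cayley, quasi-geodesic and polar retractions to order two, for a family of metrics and a larger class of manifolds.
\end{enumerate}
The follow-up paper \cite{JZ2} names (4) and (5) as the only known second-order Stiefel retractions with closed-form inverse. For general $n$ and $p$, we are not aware of one of order three under any of these metrics.

In this paper, we show that a closed-form inverse places no restriction on the order. For every $k\ge2$, every metric of the family of \cite{HML} and all $1\le p<n$, Theorem~\ref{thm:main} provides an analytic retraction with these features:
\begin{itemize}
\item It has order $k$. In the spectral norm, the error constants of the retraction and, near the base point, of its inverse are independent of $n$ and $p$.
\item It is defined on the whole tangent bundle. Its inverse is exact and has the same domain as the inverse polar-light retraction.
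\item Both directions are closed formulas of the kind used in \cite{JZ}: matrix functions are applied only to matrices of size at most $p$. Whatever the order, the dimension $n$ enters through four matrix products for the retraction and three for the inverse.
\item It equals the Riemannian exponential on tangent vectors that are parallel to the span of the base point, and on those that are orthogonal to it.
\end{itemize}
A variant gives up the last property and instead maps each tangent space diffeomorphically onto a dense open set.

Order four is reached by four short rational corrections of one chart, and the result respects both the left action of $O(n)$ and the right action of $O(p)$ (Theorem~\ref{thm:four}). The general construction uses up to $k^{\cO(k)}$ operations. It partitions the columns, so that we obtain only the left equivariance. Our results are theoretical, and no timings are reported.

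The general construction matches a Taylor expansion degree by degree with invertible maps. This strategy is due to Anick \cite{An} and Anders\'en and Lempert \cite{AL}; see also \cite{Fo}. Their scalar shears do not settle our problem. The number of shears grows with the dimension, and the result depends on a basis of the orthogonal complement of the base point. We work with whole matrix blocks instead. The device of borrowing a variable and restoring it by a commutator is taken from Ben-Or and Cleve \cite{BC}.

\emph{Organization:} Section~\ref{sec:back} fixes the notation and the meaning of `closed form'. Section~\ref{sec:four} treats order four and Section~\ref{sec:all} arbitrary order. Section~\ref{sec:concl} collects open questions.

\section{Background}\label{sec:back}

Let $1\le p<n$ and $m=n-p$. We write $\|\cdot\|$ for the spectral norm, $e^X$ for the matrix exponential, $\log$ for the principal matrix logarithm, and $\Cay(X)=(I-X)^{-1}(I+X)$. The Stiefel manifold and its canonical point are
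\[
\St(n,p)=\{U\in\R^{n\times p}\mid U^TU=I_p\},\qquad E=\mat{I_p\\0}.
\]
The first $p$ rows of $U$ form the matrix $U_1$, and the remaining rows form $U_2$. The tangent space at $E$ is
\[
V=\Bigl\{\zeta=(A,B)=\mat{A\\B}\Bigm| A\in\Skew(p),\ B\in\R^{m\times p}\Bigr\}.
\]
Throughout, $S=B^TB$. We call the subspaces $\{A=0\}$ and $\{B=0\}$ the two \emph{axes} of $V$. If $\hQ=[\hat U\ \hat U_\perp]\in O(n)$, then the tangent vectors at $\hat U$ are $\xi=\hQ\zeta$ with $\zeta\in V$.

For $\beta>0$, the $\beta$-metric \cite{HML} assigns to $\xi$ the squared length $\beta\operatorname{tr}(A^TA)+\operatorname{tr}(S)$. It is Euclidean for $\beta=1$ and canonical for $\beta=\frac12$. By \cite[eq.~(11)]{ZH}, its exponential is $\Exp_{\hat U}(\hQ\zeta)=\hQ\Exp_E(\zeta)$, where
\begin{equation}\label{eq:exp}
\Exp_E(A,B)=\exp\left(\mat{2\beta A&-B^T\\B&0}\right)E\,e^{(1-2\beta)A}.
\end{equation}
A smooth map $R$ from the tangent bundle to $\St(n,p)$ is a \emph{retraction of order $k\ge1$} if $R_{\hat U}(\xi)=\Exp_{\hat U}(\xi)+\cO(\|\xi\|^{k+1})$ at every $\hat U$.

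\subsection{The polar-light and Cayley retractions}

At $E$, the polar-light retraction \cite{JZ} is
\[
R^{\sf PL}_E(A,B)=\mat{e^A\\B}(I+S)^{-1/2}.
\]
On $\{\|A\|<\pi\}$, it is inverted by $A=\log(U_1H^{-1})$, $B=U_2H^{-1}$, where $H=(U_1^TU_1)^{1/2}$. These formulas produce a preimage of every point of the open set
\[
\cB=\{U\in\St(n,p)\mid U_1\text{ is invertible and }-1\text{ is not an eigenvalue of }U_1H^{-1}\},
\]
which is thus the domain of the inverse.

The Cayley retraction \cite{WY,ZS} is
\begin{equation}\label{eq:cay}
R^{\sf Cay}_E(A,B)=\mat{2I-M\\B}M^{-1},\qquad M=I-\tfrac12A+\tfrac14S.
\end{equation}
It maps $V$ diffeomorphically onto $\cC=\{U\in\St(n,p)\mid\det(I+U_1)\ne0\}$. The inverse is
\begin{equation}\label{eq:cayinv}
M=2(I+U_1)^{-1},\qquad A=M^T-M,\qquad B=U_2M;
\end{equation}
indeed, with these definitions, $U^TU=I$ is equivalent to $M+M^T=2I+\frac12S$. The set $\cC$ is dense, because $\St(n,p)$ is connected and the determinant is analytic. We put $\cB_{\hat U}=\hQ\cB$ and $\cC_{\hat U}=\hQ\cC$.

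Neither retraction has order three for any $\beta$. For $A=0$, the cubic terms of their lower blocks are $-\frac12BS$ and $-\frac14BS$, whereas \eqref{eq:exp} gives $-\frac16BS$.

\subsection{Closed formulas}

We use the analytic functions
\[
\fc(z)=\cos\sqrt z,\qquad \fs(z)=\frac{\sin\sqrt z}{\sqrt z},\qquad \fa(z)=\frac{\arcsin\sqrt z}{\sqrt z},
\]
the last one for $|z|<1$. A \emph{small operation} is one of the following, with operands and result having at most $p$ rows and at most $p$ columns:
\begin{itemize}
\item a linear combination or a product of two matrices, a transposition, or an inversion;
\item extracting a submatrix, or concatenating two matrices;
\item evaluating one of the matrix functions $\exp$, $\log$, $\sqrt{\cdot}$, $\fc$, $\fs$, $\fa$.
\end{itemize}
Identity and zero matrices may be used as constants. A map between sets of $(n\times p)$-matrices has a \emph{closed form of length $N$} if it reads
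\begin{equation}\label{eq:closed}
\mat{X\\Y}\mapsto\mat{f(X,Y^TY)\\ Y\,g(X,Y^TY)},\qquad X\in\R^{p\times p},\ Y\in\R^{m\times p},
\end{equation}
where the $(p\times p)$-matrices $f$ and $g$ result from a fixed sequence of $N$ small operations. The polar-light and Cayley retractions and their inverses are of this type.

The Gram matrix of $Yg$ is $g^T(Y^TY)g$, and successive factors $g$ multiply. Hence the composition of closed forms of lengths $N_1$ and $N_2$ is a closed form of length $N_1+N_2+4$.

\section{A fourth-order retraction}\label{sec:four}

We compose a chart that is easy to invert with diffeomorphisms of $V$ that are easy to invert. The chart is a variant of the polar-light chart and of the quasi-geodesic retraction of \cite{BZ}, which is the formal case $\beta=0$. As in those works, it is inverted by a polar decomposition of $U_1$.

\begin{lemma}[Coordinates around the canonical point]\label{lem:chart}
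The analytic map
\begin{equation}\label{eq:chi}
\chi:V\to\St(n,p),\qquad \chi(A,B)=\mat{e^{\beta A}\,\fc(S)\\ B\,\fs(S)}e^{(1-\beta)A},
\end{equation}
agrees with $\Exp_E$ on both axes. It maps $\mathcal D=\{\|A\|<\pi,\ \|B\|<\frac\pi2\}$ diffeomorphically onto $\cB$, with inverse
\begin{equation}\label{eq:chiinv}
A=\log\bigl(U_1(U_1^TU_1)^{-1/2}\bigr),\qquad B=U_2\,\fa(U_2^TU_2)\,e^{(\beta-1)A}.
\end{equation}
\end{lemma}

\begin{proof}
The columns of $\chi(A,B)$ are orthonormal because $\fc(z)^2+z\,\fs(z)^2=1$. Both \eqref{eq:exp} and \eqref{eq:chi} have the blocks $e^A$ and $0$ if $B=0$, and the blocks $\fc(S)$ and $B\,\fs(S)$ if $A=0$.

Put $B_0=Be^{(1-\beta)A}$ and $S_0=B_0^TB_0$. Then $\|B_0\|=\|B\|$, and $U=\chi(A,B)$ has the blocks
\[
U_1=e^A\fc(S_0),\qquad U_2=B_0\,\fs(S_0).
\]
The map $B_0\mapsto U_2$ applies the sine to the singular values. It is therefore a bijection from $\{\|B_0\|<\frac\pi2\}$ onto $\{\|U_2\|<1\}$, with inverse $B_0=U_2\,\fa(U_2^TU_2)$. On this set, $\fc(S_0)=(I-U_2^TU_2)^{1/2}$ is positive definite. So for $(A,B)\in\mathcal D$, the orthogonal polar factor of $U_1$ is $e^A$. This gives $U\in\cB$ and \eqref{eq:chiinv}.

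Conversely, let $U\in\cB$. Then $I-U_2^TU_2=U_1^TU_1$ is positive definite, so \eqref{eq:chiinv} defines a point of $\mathcal D$ that depends analytically on $U$. By the same formulas, $\chi$ maps it to $U$.
\end{proof}

\subsection{Changing the coordinate center}\label{sec:center}

Let $H$ be a map of the form \eqref{eq:closed}. For $Z\in\R^{n\times p}$, the blocks of $\hQ^TZ$ satisfy $X=\hat U^TZ$, $\hat U_\perp Y=Z-\hat UX$ and $Y^TY=Z^TZ-X^TX$. Therefore
\begin{equation}\label{eq:transport}
H_{\hat U}(Z):=\hQ\,H(\hQ^TZ)=\hat U\,(f-Xg)+Z\,g .
\end{equation}
The right-hand side does not involve $\hat U_\perp$. It requires four products with $(n\times p)$-matrices, namely $\hat U^TZ$, $Z^TZ$ and the two that are displayed. If $Z\in\St(n,p)$, then $Z^TZ=I$ and three suffice.

Consequently, an analytic closed form $R_E:V\to\St(n,p)$ defines a map $R$ on the whole tangent bundle. It is analytic, since $\hat U_\perp$ can locally be chosen analytically. It satisfies $R_{W\hat U}(W\xi)=WR_{\hat U}(\xi)$ for $W\in O(n)$. Inverses and error bounds carry over from $E$ to $\hat U$, so all proofs below take place at $E$.

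\subsection{Retraction order}

Define four maps of $V$ by
\begin{equation}\label{eq:T}
\begin{aligned}
T_1(A,B)&=\bigl(A,\ B\,(I-\tfrac{\beta^2}{6}A^2)^{-1}\bigr),\\
T_2(A,B)&=(GAG,\ B),& G&=I+\tfrac\beta6S,\\
T_3(A,B)&=\bigl(A,\ B\Cay(-\tfrac{\beta}{12}AS)\bigr),\\
T_4(A,B)&=(\Gamma^TA\Gamma,\ B\Gamma),&\Gamma&=\Cay\bigl(\tfrac{\beta(2\beta-1)}{24}(AS+SA)\bigr).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:T}
Each $T_i$ is an analytic diffeomorphism of $V$ that fixes both axes pointwise. Its inverse is obtained by replacing the multiplier in \eqref{eq:T}, that is, $(I-\frac{\beta^2}6A^2)^{-1}$, $G$, $\Cay(-\frac\beta{12}AS)$ or $\Gamma$, by its inverse matrix.
\end{lemma}

\begin{proof}
The claim on the axes is read off from \eqref{eq:T}. For the rest, it suffices to show that each multiplier is defined and invertible on all of $V$, and is left unchanged by $T_i$ and by the proposed inverse.

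The multipliers of $T_1$ and $T_2$ are positive definite and depend only on the component that is kept fixed.

For $T_3$, the nonzero eigenvalues of $AS$ are those of the skew-symmetric matrix $BAB^T$. So $\Cay(tAS)$ exists for all real $t$ and has the inverse $\Cay(-tAS)$. From $B(AS)=(BAB^T)B$ we get
\[
B\Cay(tAS)=\Cay(tBAB^T)\,B .
\]
The first factor on the right is orthogonal. Hence both $A$ and $S$ are unchanged.

For $T_4$, the matrix $K=AS+SA$ is skew-symmetric, so $\Gamma$ is orthogonal and commutes with $K$. The map replaces $K$ by $\Gamma^TK\Gamma=K$, and the same holds with $\Gamma^{-1}$ in place of $\Gamma$.
\end{proof}

\begin{theorem}\label{thm:four}
Let $\beta>0$ and $T=T_4\circ T_3\circ T_2\circ T_1$. Then $R_E=\chi\circ T$ defines, by \eqref{eq:transport}, a retraction of order four under the $\beta$-metric. The map $R_E$ agrees with $\Exp_E$ on both axes. It takes $T^{-1}(\mathcal D)$ diffeomorphically onto $\cB$, with the closed-form inverse
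\[
R_E^{-1}=T_1^{-1}\circ T_2^{-1}\circ T_3^{-1}\circ T_4^{-1}\circ\chi^{-1}.
\]
Moreover, $R_{W\hat UZ}(W\xi Z)=W R_{\hat U}(\xi)Z$ for all $W\in O(n)$ and $Z\in O(p)$.
\end{theorem}

\begin{proof}
The statements on the axes and on the inverse follow from Lemmas~\ref{lem:chart} and~\ref{lem:T}. Passing from $(\hat U,\xi)$ to $(W\hat UZ,W\xi Z)$ conjugates $A$ and $S$ by $Z$. It therefore conjugates $f$ and $g$ in \eqref{eq:transport}, which gives the equivariance.

To determine the order, write $\cO_5$ for terms of degree at least five in $(A,B)$, and put
\[
\alpha=2\beta A,\qquad \kappa=\tfrac\beta6(AS+SA).
\]
We multiply $\Exp_E(A,B)$ and $R_E(A,B)$ by $\diag(e^{-\beta A},I)$ on the left and by $e^{(\beta-1)A}$ on the right, and compare the results.

\emph{The exponential.} By induction,
\[
\mat{\alpha&-B^T\\B&0}^jE=\mat{P_j\\BP_{j-1}},\qquad P_{-1}=0,\quad P_0=I,\quad P_{j+1}=\alpha P_j-SP_{j-1}.
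\]
Thus $\Exp_E(A,B)=Ye^{(1-2\beta)A}$, where $Y$ has the blocks
\begin{align*}
Y_1&=e^\alpha-\tfrac12S-\tfrac16(\alpha S+S\alpha)-\tfrac1{24}(\alpha^2S+\alpha S\alpha+S\alpha^2)+\tfrac1{24}S^2+\cO_5,\\
Y_2&=B\bigl(I+\tfrac12\alpha+\tfrac16(\alpha^2-S)+\tfrac1{24}(\alpha^3-\alpha S-S\alpha)\bigr)+\cO_5 .
\end{align*}
The blocks to be compared are $e^{-\alpha/2}Y_1e^{-\alpha/2}$ and $Y_2e^{-\alpha/2}$. Let $\Lm$ and $\Rm$ denote left and right multiplication by $\alpha$. Up to degree two in these commuting operators,
\[
e^{-(\Lm+\Rm)/2}\Bigl(\frac12+\frac{\Lm+\Rm}6+\frac{\Lm^2+\Lm\Rm+\Rm^2}{24}\Bigr)
=\frac12-\frac{\Lm+\Rm}{12}+\frac{\Lm^2+\Rm^2}{48}.
\]
Applying this to $S$ for the upper block, and multiplying out for the lower block, we obtain
\begin{align}
e^{-\alpha/2}Y_1e^{-\alpha/2}&=I-\tfrac12S+\kappa-\tfrac{\beta^2}{12}(A^2S+SA^2)+\tfrac1{24}S^2+\cO_5,\label{eq:W1}\\
Y_2e^{-\alpha/2}&=B\bigl(I+\tfrac{\beta^2}6A^2-\tfrac16S+\tfrac\beta{12}(SA-AS)\bigr)+\cO_5.\label{eq:W2}
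\end{align}

\emph{The retraction.} Each $T_i$ differs from the identity by terms of degree at least three, so these differences add up to $T-\id$ modulo $\cO_5$. With $[A,\kappa]=A\kappa-\kappa A$, the point $(A',B')=T(A,B)$ is therefore
\begin{align*}
A'&=A+\delta,\qquad \delta=\kappa+(\beta-\tfrac12)[A,\kappa]+\cO_5,\\
B'&=B\bigl(I+\tfrac{\beta^2}6A^2-\tfrac\beta6AS+(\beta-\tfrac12)\kappa\bigr)+\cO_5 .
\end{align*}
In particular, $S'=B'^TB'=S+\frac{\beta^2}6(A^2S+SA^2)+\cO_5$. Since $\delta$ starts in degree three,
\begin{align*}
e^{-\beta A}e^{\beta A'}&=I+\beta\delta-\tfrac{\beta^2}2[A,\kappa]+\cO_5,\\
e^{(1-\beta)A'}e^{(\beta-1)A}&=I+(1-\beta)\delta+\tfrac{(1-\beta)^2}2[A,\kappa]+\cO_5 .
\end{align*}
After the two multiplications, the upper block of $\chi(A',B')$ is thus
\[
\fc(S')+\delta+(\tfrac12-\beta)[A,\kappa]+\cO_5=I-\tfrac12S'+\tfrac1{24}S^2+\kappa+\cO_5,
\]
which is \eqref{eq:W1}. The lower block is
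\[
B'\fs(S')\bigl(I+(1-\beta)\kappa\bigr)+\cO_5
=B\bigl(I+\tfrac{\beta^2}6A^2-\tfrac16S+\tfrac12\kappa-\tfrac\beta6AS\bigr)+\cO_5 .
\]
This is \eqref{eq:W2}, because $\frac12\kappa-\frac\beta6AS=\frac\beta{12}(SA-AS)$.
\end{proof}

\begin{remark}
The maps $T_3$ and $T_4$ differ from the identity only from degree four on, so $\chi\circ T_2\circ T_1$ has order three. For the canonical metric, $T_4=\id$. The corrections and their inverses need only products and inversions of $(p\times p)$-matrices.
\end{remark}

\section{Retractions of arbitrary order}\label{sec:all}

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $\beta>0$. There are constants $C,r>0$, depending only on $k$ and $\beta$, and an integer $N\le k^{\cO(k)}$, depending only on $k$, such that the following holds. For all $1\le p<n$, there is an analytic retraction $R$, defined on the whole tangent bundle of $\St(n,p)$, that has these properties under the $\beta$-metric at every point $\hat U$.
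\begin{enumerate}[(a)]
\item For all tangent vectors $\xi$,
\[
\|R_{\hat U}(\xi)-\Exp_{\hat U}(\xi)\|\le C\|\xi\|^{k+1}.
\]
\item $R_{\hat U}$ maps an open set containing $\{\|\xi\|\le r\}$ diffeomorphically onto $\cB_{\hat U}$. If $\|\xi\|\le r$, then $\Exp_{\hat U}(\xi)\in\cB_{\hat U}$ and
\[
\|R_{\hat U}^{-1}(\Exp_{\hat U}(\xi))-\xi\|\le C\|\xi\|^{k+1}.
\]
\item The two maps read
\[
R_{\hat U}(\xi)=\hat UM_1+\xi M_2,\qquad R_{\hat U}^{-1}(U)=\hat UM_3+UM_4 .
\]
Fixed sequences of at most $N$ small operations produce $M_1,M_2$ from $\hat U^T\xi$ and $\xi^T\xi$, and $M_3,M_4$ from $\hat U^TU$.
\item $R_{\hat U}(\xi)=\Exp_{\hat U}(\xi)$ whenever $\hat U^T\xi=0$ or $\xi=\hat U\hat U^T\xi$.
\end{enumerate}
There is also such a retraction that satisfies (a)--(c) with the dense set $\cC_{\hat U}$ in place of $\cB_{\hat U}$, and for which the open set in (b) is the entire tangent space.
\end{theorem}

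The task is to match the map $\chi^{-1}\circ\Exp_E$ up to degree $k$ by a diffeomorphism of $V$ that has a closed form in both directions. We cut $A$ and $B$ into so many blocks that every term of degree at most $k$ leaves some block unused. That block serves as a workspace.

\subsection{Block series}

Fix $k\ge2$ and put $L=k+2$. If $p\ge2L$, write $p=Lq+\ell$ with $q\ge1$ and $L\le\ell<2L$. Divide the indices $1,\dots,p$ into $L$ groups of size $q$, followed by $\ell$ groups of size one. If $p<2L$, use $p$ groups of size one.

We call the value of $\ell$ in the first case, and of $p$ in the second, the \emph{pattern}. There are finitely many patterns, so we may fix one. All coefficients and constants below are independent of the remaining parameters $q$ and $m$, and all identities are meant for all their values.

The partition splits $\zeta=(A,B)$ into \emph{blocks} $A_{ij}$, $i\le j$, and $B_j$, where $B$ is split by columns only. The diagonal blocks $A_{ii}$ are skew-symmetric. All other blocks are unconstrained, and we call them \emph{free}. The \emph{format} of a block is its pair of dimensions, where $q$, $1$ and $m$ count as three different symbols. For $p\ge2L$, we have:
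\begin{equation}\label{eq:supply}
\text{each of the formats }(q,q),\ (q,1),\ (1,1),\ (m,q),\ (m,1)\text{ has at least }k+2\text{ free blocks.}
\end{equation}
For the square formats, this holds because $L(L-1)/2\ge L$.

A \emph{word} $w$ is a product of blocks and transposed blocks with matching formats. Its length $|w|$ is the number of factors, and an empty word is an identity matrix. A word is \emph{mixed} if it contains a block of $A$ and a block of $B$. Inside a word, the dimension $m$ is contracted only in products $B_i^TB_j$. So a word whose format does not involve $m$ is a product of submatrices of $A$ and $S$, and a word of format $(m,q)$ or $(m,1)$ is some $B_j$ times such a product. For this reason, all maps constructed below have the shape \eqref{eq:closed}.

A \emph{block series} is a function that is given on a ball $\|\zeta\|\le r$ by a sum $\sum_wc_ww$ over words of one format, with $\sum_w|c_w|r^{|w|}<\infty$. We use the same term for partitioned matrices of such functions. By the usual majorant argument, and after decreasing $r$, block series are closed under sums, products and transposition. They are also closed under substituting block series without constant term into block series or into convergent scalar power series.

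From now on, $\cO_d$ denotes a block series that can be written with words of length at least $d$. Every block has norm at most $\|\zeta\|$. Hence
\begin{equation}\label{eq:uniform}
H=\cO_d\quad\Longrightarrow\quad \|H(\zeta)\|\le C\|\zeta\|^d\ \text{ for }\|\zeta\|\le r,
\end{equation}
with $C$ and $r$ independent of $q$ and $m$.

Let $\cG$ be the set of $V$-valued block series of the form $\id+\cO_2$. We call an analytic diffeomorphism $\Psi$ of $V$ \emph{admissible} if $\Psi$ and $\Psi^{-1}$ belong to $\cG$ and have closed forms on all of $V$, of length independent of $q$ and $m$. The admissible maps form a group.

Let $v:V\to V$ be homogeneous of degree $d\ge2$. We say that $v$ is \emph{realized} by an admissible map $\Psi$ if $\Psi=\id+v+\cO_{d+1}$. Since $2d-1\ge d+1$,
\begin{equation}\label{eq:add}
\text{if $\Psi,\Psi'$ realize $v,v'$ of degree $d$, then $\Psi\circ\Psi'$ realizes $v+v'$ and $\Psi^{-1}$ realizes $-v$.}
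\end{equation}

We write $u\,\partial_x$ for the map $V\to V$ that has the value $u$ in the block $x$ and zero in all other blocks. Let $w$ be a word of the format of $x$, and let $c\in\R$. The associated \emph{monomial field} is $c\,w\,\partial_x$ if $x$ is free, and $c\,(w-w^T)\,\partial_x$ if $x$ is a diagonal block.

\subsection{Realizing monomial fields}

We start with fields that are linear in the block they change.

\begin{lemma}\label{lem:linear}
Let $p\ge2L$, let $y$ be a free block, and let $w$ be a word of the format of $y$ in which $y$ occurs exactly once. Suppose that $2\le d=|w|\le k$. Then $c\,w\,\partial_y$ is realized by an admissible map for every $c\in\R$. If $w$ is mixed, this map fixes both axes pointwise.
\end{lemma}

\begin{proof}
We have $w=PyQ$ or $w=Py^TQ$, where $P$ and $Q$ do not contain $y$. At least one of them is nonempty, and we absorb $c$ into it. None of the following maps changes a block of $P$ or $Q$, so these two matrices act as constants.

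\emph{Case 1: $w=yQ$, or $w=Py$ with $y$ a block of $A$.} Use $y\mapsto ye^Q$ or $y\mapsto e^Py$. A change of sign in the exponent gives the inverse.

\emph{Case 2: $w=y^TQ$ or $w=Py^T$.} The formats force $y$ to be a square block of $A$. Let $y_\pm=\frac12(y\pm y^T)$, and let $Z=\frac12Q$ or $Z=\frac12P^T$, respectively. Consider
\[
y\mapsto e^{Z^T}y_+e^{Z}+e^{-Z^T}y_-e^{-Z},\qquad
y\mapsto y+(y_+Z-Z^Ty_+),\qquad
y\mapsto y-(y_-Z-Z^Ty_-).
\]
The first map acts on $y_+$ and $y_-$ separately. The second adds a skew-symmetric matrix and so preserves $y_+$. The third adds a symmetric matrix and so preserves $y_-$. Hence each is inverted by replacing $Z$ with $-Z$.

As $y^T=y_+-y_-$, the first map realizes $(Z^Ty^T+y^TZ)\,\partial_y$, and the other two together realize $(y^TZ-Z^Ty^T)\,\partial_y$. The sum of these fields is $2y^TZ\,\partial_y$, and their difference is $2Z^Ty^T\partial_y$. Now use \eqref{eq:add}.

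\emph{Case 3: $w=PyQ$ with $y$ a block of $A$ and $P,Q$ both nonempty.} For square matrices $X,Y$ of norm at most $\frac12$, we use the block triangular identity (cf.\ \cite{VL})
\[
\exp\mat{X&y\\0&Y}=\mat{e^X&D_{X,Y}\,y\\0&e^Y},\qquad D_{X,Y}\,y=\sum_{i,j\ge0}\frac{X^iyY^j}{(i+j+1)!}.
\]
For every $y$, the eigenvalues of the argument have modulus at most $\frac12<\pi$. The principal logarithm therefore undoes the exponential \cite[Theorem 1.31]{Hi}. So the linear operator $D_{X,Y}$ is injective, hence bijective, and
\begin{equation}\label{eq:Dinv}
D_{X,Y}^{-1}\,y\ \text{ is the upper right block of }\ \log\mat{e^X&y\\0&e^Y}.
\end{equation}
These matrices have size at most $2q\le p$.

Take $X=12P(I+144P^TP)^{-1}$ and $Y=Q(I+Q^TQ)^{-1}$. Their singular values have the form $\sigma/(1+\sigma^2)$, so both have norm at most $\frac12$ on all of $V$. Thus
\begin{equation}\label{eq:DDD}
y\mapsto D_{X,0}\,D_{0,Y}\,D_{X,Y}^{-1}\,y
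\end{equation}
is admissible. Let $\Lm$ be left multiplication by $X$ and $\Rm$ right multiplication by $Y$. Then
\[
D_{X,Y}=1+\tfrac12(\Lm+\Rm)+\tfrac16(\Lm^2+\Lm\Rm+\Rm^2)+\cdots.
\]
The operator in \eqref{eq:DDD} is a power series in the commuting variables $\Lm,\Rm$. It equals $1$ if $\Lm=0$ or $\Rm=0$, and its coefficient of $\Lm\Rm$ is $\frac14-\frac16=\frac1{12}$. Hence the image of $y$ is $y+\frac1{12}XyY+\cO_{d+1}=y+PyQ+\cO_{d+1}$.

\emph{Case 4: the remaining words.} There are two kinds. We factor each as $w=M\,\cK y$, where $\cK$ is a linear operator.
\begin{enumerate}[(i)]
\item $w=Py^TQ$ with $P,Q$ both nonempty. Put $M=P$ and $\cK y=y^TQ$.
\item $w=PyQ$ with $y$ a block of $B$ and $P$ nonempty. As $P$ has format $(m,m)$, we can write $P=MP'$ with $M$ a block of $B$ and $P'$ nonempty. Put $\cK y=P'yQ$.
\end{enumerate}
In both cases, the format of $\cK y$ does not involve $m$. By \eqref{eq:supply}, there is a free block of $A$ that does not occur in $w$ and that has this format, possibly after transposition. Call it, or its transpose, $z$. Perform the four admissible updates
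\[
z\leftarrow z-\cK y,\qquad y\leftarrow y-Mz,\qquad z\leftarrow z+\cK y,\qquad y\leftarrow y+Mz
\]
in this order. With $M$ acting by left multiplication, their composition is
\[
(y,z)\mapsto\bigl(y+M\cK y-M\cK Mz+M\cK M\cK y,\ \ z-\cK Mz+\cK M\cK y\bigr).
\]
Each of $M$ and $\cK$ contributes at least one block to a word. So this map realizes $w\,\partial_y-(\cK Mz)\,\partial_z$. Now $\cK Mz$ equals $z^TP^TQ$ in (i) and $P'MzQ$ in (ii). Hence $(\cK Mz)\,\partial_z$ is realized by Cases 1--3, and \eqref{eq:add} completes the construction.

\emph{The axes.} In every case, the resulting map changes only $y$ and possibly $z$, and it is linear in these. It is the identity at any point where some block of $P$ or $Q$ vanishes. Let $w$ be mixed.

On the axis $A=0$, we are done if $P$ or $Q$ contains a block of $A$. Otherwise $y$ is a block of $A$, so $y=z=0$ and the point is fixed. On the axis $B=0$, we are done if $P$ or $Q$ contains a block of $B$. Otherwise $y$ is a block of $B$ and the formats force $w=yQ$. The map is then that of Case 1, and it fixes $y=0$.
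\end{proof}

\begin{lemma}\label{lem:mono}
For every pattern, each monomial field whose word $w$ has length $d$ with $2\le d\le k$ is realized by an admissible map. If $w$ is mixed, this map fixes both axes pointwise.
\end{lemma}

\begin{proof}
\emph{First let $p\ge2L$.} Write the field as $u(x)\,\partial_x$, suppressing the other blocks in the notation. By \eqref{eq:supply}, there is a free block $y\ne x$ of the format of $x$ that does not occur in $w$. It belongs to the same matrix, $A$ or $B$, as $x$. Put $\bar y=y$ if $x$ is free, and $\bar y=\frac12(y-y^T)$ if $x$ is a diagonal block. For $t,\lambda\in\R$, the shear
\begin{equation}\label{eq:shear}
(x,y)\mapsto\bigl(x+t\lambda\,u(x+\lambda\bar y),\ \ y-t\,u(x+\lambda\bar y)\bigr)
\end{equation}
preserves $x+\lambda\bar y$. For a diagonal block, this uses that $u$ is skew-symmetric. The shear is therefore inverted by replacing $t$ with $-t$, and it is admissible.

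Expand $u(x+\lambda\bar y)=\sum_{j=0}^d\lambda^ju_j$, so that $u_0=u(x)$. Choose distinct real numbers $\lambda_0,\dots,\lambda_{d+1}$, and let $t_0,\dots,t_{d+1}$ solve the Vandermonde system
\[
\sum_it_i\lambda_i^j=\begin{cases}1,&j=1,\\0,&j=0,2,3,\dots,d+1.\end{cases}
\]
By \eqref{eq:add}, the composition of the shears with the parameters $(t_i,\lambda_i)$ realizes
\[
u(x)\,\partial_x-u_1\,\partial_y .
\]
The term $u_1$ is a linear combination of at most $4d$ words. Each arises from $w$ or $w^T$ by replacing one occurrence of $x$ with $y$ or $y^T$. So Lemma~\ref{lem:linear} realizes $u_1\partial_y$, and \eqref{eq:add} gives the claim. If $w$ is mixed, then so are these words, and $u(x+\lambda\bar y)$ vanishes on both axes. All factors then fix the axes.

\emph{Now let $p<2L$.} Here we use that a monomial is homogeneous under scalings, as in the splitting methods of \cite{XZ}. The blocks are the entries $a_{ij}$ of $A$ and the columns $b_j$ of $B$. A nonzero monomial field reads $\mu\,\partial_{a_{ij}}$ with $i<j$, or $\mu\,b_i\,\partial_{b_j}$, where $\mu$ is a multiple of a monomial in the entries of $A$ and $S$.

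If $a_{ij}$ does not divide $\mu$, then $\mu\,\partial_{a_{ij}}$ is realized by the shear $a_{ij}\mapsto a_{ij}+\mu$, which fixes the axes if $w$ is mixed. We claim that every other monomial field is a sum of fields
\begin{equation}\label{eq:scal}
\zeta\mapsto\nu(\zeta)\,\Pi\zeta,\qquad\text{where}\quad \nu\circ\Lambda_\tau=\tau^h\nu,\quad \Lambda_\tau=\id+(\tau-1)\Pi .
\end{equation}
Here $\Pi$ is a linear projector of $V$, $h\ge0$ is an integer, and $\nu$ is a polynomial in the entries of $A$ and $S$ that is homogeneous of degree $d-1$ in $\zeta$.

For $\mu\,\partial_{a_{ij}}$, take the coordinate projector onto $a_{ij}$ and $\nu=\mu/a_{ij}$. The field $\mu\,b_i\,\partial_{b_j}$ equals $\mu\cdot(0,Be_ie_j^T)$. The matrix $e_ie_j^T$ is idempotent if $i=j$. Otherwise it is the difference of the idempotents $(e_i+e_j)e_j^T$ and $e_je_j^T$. For an idempotent $J$, put $\Pi(A,B)=(0,BJ)$ and expand $\mu\circ\Lambda_\tau=\sum_h\tau^h\nu_h$. Then $\mu=\sum_h\nu_h$, and $\Lambda_\tau\Lambda_{\tau'}=\Lambda_{\tau\tau'}$ implies $\nu_h\circ\Lambda_\tau=\tau^h\nu_h$. This proves the claim. Each summand has the same degrees in $A$ and in $B$ as the original field.

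It remains to realize \eqref{eq:scal}. If $h=0$, use $\zeta\mapsto\Lambda_{\exp\nu(\zeta)}\zeta$. This map preserves $\nu$ and is inverted by a change of sign. If $h\ge1$, use
\[
\zeta\mapsto\Lambda_{\rho(t)^{1/h}}\,\zeta,\qquad t=4h\,\nu(\zeta),\qquad \rho(t)=1+\frac{t}{2+2\sqrt{1+t^2}}>\frac12 .
\]
This map changes $t$ into $\theta=t\rho(t)=t+\frac12(\sqrt{1+t^2}-1)$. The function $t\mapsto\theta$ has derivative greater than $\frac12$, so it is an analytic diffeomorphism of $\R$. Its inverse is
\[
t=\tfrac13\bigl(4\theta+2-2\sqrt{1+\theta+\theta^2}\bigr).
\]
To invert the map, evaluate $\theta=4h\nu$ at the image point, recover $t$, and apply $\Lambda_{\rho(t)^{-1/h}}$. The map is thus admissible. It realizes \eqref{eq:scal}, since $\rho(t)^{1/h}=1+\nu+\cO(\nu^2)$.

If $w$ is mixed, then \eqref{eq:scal} vanishes on both axes. At each point of an axis we then have $\nu=0$ or $\Pi\zeta=0$, so the point is fixed.
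\end{proof}

\subsection{Retraction order}

\begin{proposition}\label{prop:jet}
For every $F\in\cG$, there is an admissible map $\Phi$ with
\[
\Phi^{-1}\circ F=\id+\cO_{k+1}.
\]
Both $\Phi$ and $\Phi^{-1}$ have closed forms of length at most $k^{\cO(k)}$, regardless of $F$. If $F$ fixes both axes pointwise near $0$, then $\Phi$ can be chosen to fix both axes pointwise.
\end{proposition}

\begin{proof}
Start with $\Phi_1=\id$. Let $2\le d\le k$, and suppose that $\Phi_{d-1}$ is admissible with
\[
\Phi_{d-1}^{-1}\circ F=\id+v+\cO_{d+1},
\]
where $v$ is homogeneous of degree $d$. Each block of $v$ is a linear combination of words of length $d$, and each diagonal block equals its own skew-symmetric part. So $v$ is a sum of monomial fields. By Lemma~\ref{lem:mono} and \eqref{eq:add}, it is realized by an admissible map $\Psi$. Then $\Phi_d=\Phi_{d-1}\circ\Psi$ satisfies $\Phi_d^{-1}\circ F=\id+\cO_{d+1}$. We take $\Phi=\Phi_k$.

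If $F$ and $\Phi_{d-1}$ fix the axes near $0$, then $v(A,0)=0$ and $v(0,B)=0$. These two expressions are the sums of the terms of $v$ that contain only blocks of $A$ and only blocks of $B$, respectively. We may therefore delete all words that are not mixed. Then $\Psi$ and $\Phi_d$ fix the axes.

Finally, there are fewer than $3L$ index groups, hence $\cO(k^2)$ blocks. So at most $k^{\cO(k)}$ monomial fields are realized in total. For $p\ge2L$, each takes $\cO(k)$ shears \eqref{eq:shear} and $\cO(k)$ applications of Lemma~\ref{lem:linear}, and each of these takes a number of small operations that is polynomial in $k$. For $p<2L$, each takes $\cO(k)$ shears or scalings. Their cost is dominated by evaluating a polynomial of degree at most $k$ in $\cO(k^2)$ scalar variables, which takes at most $k^{\cO(k)}$ operations. The same counts apply to the inverses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
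By \eqref{eq:exp} and \eqref{eq:chi}, both $\Exp_E$ and $\chi$ are block series of the form $E+\zeta+\cO_2$. By \eqref{eq:uniform}, the upper block of $\Exp_E(\zeta)$ tends to $I$ as $\|\zeta\|\to0$, uniformly in the dimensions, and so does its orthogonal polar factor. Hence $\Exp_E(\zeta)\in\cB$ on a ball whose radius is independent of the dimensions.

Near $E$, the formulas \eqref{eq:chiinv} are compositions of convergent power series in $U_1-I$, $U_2$ and their transposes. Therefore
\[
F=\chi^{-1}\circ\Exp_E
\]
is a block series. Its differential at $0$ is the identity, so $F\in\cG$. By Lemma~\ref{lem:chart}, it fixes both axes near $0$. Take $\Phi$ from Proposition~\ref{prop:jet} and set
\[
R_E=\chi\circ\Phi .
\]
This map is analytic on $V$. It takes $\Phi^{-1}(\mathcal D)$ diffeomorphically onto $\cB$, with inverse $\Phi^{-1}\circ\chi^{-1}$. Both maps have closed forms, so Section~\ref{sec:center} yields an analytic map $R$ on the tangent bundle that satisfies (c). Since $\Phi$ fixes the axes, Lemma~\ref{lem:chart} gives (d).

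By the choice of $\Phi$,
\[
R_E^{-1}\circ\Exp_E=\Phi^{-1}\circ F=\id+\cO_{k+1}.
\]
Applying the block series $R_E$ to both sides gives $\Exp_E=R_E+\cO_{k+1}$. Now \eqref{eq:uniform} yields the estimates in (a) and (b) for $\|\xi\|\le r$. Because $\Phi=\id+\cO_2$, it also shows that $\Phi^{-1}(\mathcal D)$ contains this ball once $r$ is small enough. For $\|\xi\|>r$, the left-hand side in (a) is at most $2\le2r^{-k-1}\|\xi\|^{k+1}$. We take the largest $C$ and the smallest $r$ among the finitely many patterns.

For the last assertion, repeat the argument with \eqref{eq:cay} and \eqref{eq:cayinv} in place of $\chi$ and $\chi^{-1}$, omitting the statements on the axes. Then $R_E=R^{\sf Cay}_E\circ\Phi$ is a composition of diffeomorphisms $V\to V\to\cC$.
\end{proof}

\subsection{Computing with the retraction and its inverse}

The coefficients of $\Phi$ are determined once for given $k$, $\beta$ and pattern, by finitely many manipulations of truncated series. Counting a small operation as $\cO(p^3)$ flops, each evaluation of $R$ or $R^{-1}$ then costs $\cO(np^2+Np^3)$ flops, with an absolute constant. For fixed $k$, this is the $\cO(np^2)$ complexity of the polar-light retraction. For $k\le4$, one should use $\Phi=T$ from Theorem~\ref{thm:four}.

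\begin{remark}
In Theorem~\ref{thm:four}, non-rational functions are applied only to symmetric, skew-symmetric and orthogonal matrices. The general construction also applies $\exp$ and $\log$ to non-normal matrices. In \eqref{eq:Dinv}, one such logarithm inverts a linear operator of Sylvester type.
\end{remark}

The first experiment in \cite{JZ} measures the distance between a geodesic and the retraction curve with the same endpoints. For the new retractions, this distance obeys a bound that is free of the dimensions.

\begin{corollary}
Let $R$ and $r$ be as in Theorem~\ref{thm:main}, and let $U=\Exp_{\hat U}(\xi)$ with $\|\xi\|\le r$. The curve $\gamma(t)=R_{\hat U}(t\,R_{\hat U}^{-1}(U))$ satisfies $\gamma(0)=\hat U$, $\gamma(1)=U$ and
\[
\max_{0\le t\le1}\|\gamma(t)-\Exp_{\hat U}(t\xi)\|\le C'\|\xi\|^{k+1},
\]
where $C'$ depends only on $k$ and $\beta$.
\end{corollary}

\begin{proof}
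Let $\eta=R_{\hat U}^{-1}(U)$. By (b), $\|\eta-\xi\|\le C\|\xi\|^{k+1}$ and $\|\eta\|\le(1+Cr^k)\|\xi\|$. Skew-symmetric matrices satisfy $\|e^X-e^Y\|\le\|X-Y\|$. So by \eqref{eq:exp}, $\Exp_{\hat U}$ is Lipschitz continuous with constant $c_\beta=1+2\beta+|1-2\beta|$. Together with (a), this gives
\[
\|\gamma(t)-\Exp_{\hat U}(t\xi)\|\le C\|\eta\|^{k+1}+c_\beta\|\eta-\xi\|\le C'\|\xi\|^{k+1}.\qedhere
\]
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

Jensen and Zimmermann showed that order two under the Euclidean metric is compatible with a closed-form inverse. We have extended this to every order and every $\beta$-metric. The domain of the inverse stays the same, and so does the asymptotic cost at fixed order. Three questions remain open.
\begin{itemize}
\item Beyond order four, our construction singles out a partition of the columns. Are there closed forms of dimension-independent length, for every order, that are also equivariant under $O(p)$?
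\item The bound $k^{\cO(k)}$ comes from treating every word separately, and it makes the general construction impractical as it stands. Can the length be made polynomial in $k$?
\item The fourth-order formulas are short enough for direct use. Their conditioning away from the base point, and their performance in interpolation and barycenter computations, have yet to be examined.
\end{itemize}

\end{document}
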